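\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\lb}{\mathsf{lb}}
\newcommand{\lwub}{\mathsf{lwub}}
\DeclareMathOperator*{\opt}{opt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\title{Under SETH, Staying Alive on a Finite Battery\\ Takes Nearly Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an energy game with a battery of capacity $b$, player Max must keep the
energy level non-negative, and energy above $b$ is lost. Value iteration
solves these games in time $O(|E|\cdot b)$, and also in time
$O(|V|\cdot|E|\cdot W)$. We prove that neither bound can be improved by a
polynomial factor on games with weights $-1,0,1$, unless satisfiability of
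general Boolean circuits with $N$ inputs can be decided in time
$2^{(1-\varepsilon)N}$ times a polynomial in their size. In particular, an
improvement would refute the Strong Exponential Time Hypothesis (SETH). The
lower bound also holds for bounded B\"uchi games and, under SETH, for games of
treewidth five with polynomial weights. We give a matching algorithm for
binary weights when a small given set of vertices meets every cycle that has
weight zero or contains a positive edge. It takes almost linear time without
the capacity, and $k+1$ times as long with it, where $k$ is the number of
positive edges. Under SETH, the factor $k$ is essentially necessary.
\end{abstract}

\section{Introduction}

A \emph{Mean-Payoff Game (MPG)}~\cite{EM} is played forever by two players,
Max and Min, who push a token through a finite directed graph with integer
weights on its edges. The owner of the current vertex selects the next edge.
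Classically, the players compete over the long-run average of the weights.

Here the weights are gains and losses of energy, and Max tries never to run
out. Finding the least initial energy with which he succeeds is the
\emph{lower-bound problem}~\cite{CAHS,BFLMS}. In the
\emph{lower-weak-upper-bound problem} of Bouyer et al.~\cite{BFLMS}, the
energy is kept in a battery of capacity $b$, and whatever does not fit is
lost. This is the natural model of a robot that must recharge in a hostile
environment~\cite{BC}. It includes one-resource consumption
games~\cite{BCKN}, where each recharge fills the battery. It also includes
\emph{bounded B\"uchi games}, where Max must return to a marked vertex before
a deadline, again and again.

Let $W$ be the largest absolute weight. The value iteration algorithm (VI) of
Brim et al.~\cite{BCDGR} solves both problems in time
$O(|V|\cdot|E|\cdot W)$. It raises each vertex at most $b+1$ times, so it also
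solves the second problem in time $O(|E|\cdot b)$. The strategy improvement
algorithm KASI of Brim and Chaloupka~\cite{BC} takes time
$O(|V|\cdot(|V|\log|V|+|E|)\cdot W)$. Faster algorithms are known for special
cases of the lower-bound problem, such as one-player games~\cite{FSV}.
Recently, OpenAI~\cite{OAI} showed that MPGs can be solved in polynomial time.
The degrees of the known bounds are large, for instance $O(|E|+|V|^{58.70})$
in~\cite{Comin}. For small weights, the worst-case bound of VI is still
quadratic in the size of the graph, and we know of no polynomial improvement
on it.

The two problems are equivalent under polynomial-time reductions, and the same
algorithms solve both. Brim and Chaloupka noticed one difference: with a finite
battery, Min may need memory. In this paper we show that this difference has a
computational price, and we determine the price.

Our main result (Theorem~\ref{thm:main}) turns a Boolean circuit with $\ell$
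inputs and $s$ wires into a game with weights $-1,0,1$, capacity $2^\ell$ and
$O(s+\ell2^\ell)$ edges. Max wins if and only if the circuit is satisfiable.
Thus the size of the game is about the \emph{sum} of the two quantities whose
\emph{product} is the cost of exhaustive search. It follows that VI and KASI
have the optimal exponent on unit weights, assuming the circuit version of the
Strong Exponential Time Hypothesis (SETH), which is weaker than SETH itself.
Even saving all logarithmic factors over $|E|^2$ would prove
$\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. We obtain the same lower bound
for bounded B\"uchi games and, under SETH, for games of treewidth five with
polynomial weights.

Our second result (Theorem~\ref{thm:alg}) shows that the battery is the cause.
Suppose that we are given $|E|^{o(1)}$ vertices that meet every cycle that has
weight zero or contains a positive edge, and that the weights have
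$|E|^{o(1)}$ bits. Then we solve the lower-bound problem in time
$|E|^{1+o(1)}$. We solve the lower-weak-upper-bound problem in time
$(k+1)\cdot|E|^{1+o(1)}$, where $k$ is the number of positive edges. Our hard
games satisfy the assumption with two vertices, so under SETH the exponent of
$k$ is optimal. The algorithm uses the fixed-point search of~\cite{OAI} as a
subroutine.

For arbitrary games, we show that a battery game with $k$ positive edges
reduces to $k+1$ lower-bound problems, and can itself decide a disjunction of
$k-1$ related ones. Moreover, solutions of the lower-bound problem can be
certified with linearly many operations. In contrast, under the
nondeterministic SETH, wins of Min against a finite battery have no
certificates checkable in time $O(|E|^{2-\varepsilon})$.

We are not aware of an earlier SETH-based lower bound for games with one
resource. The closest result is the quadratic lower bound of Chatterjee et
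al.~\cite{CDHL} for generalized B\"uchi games, which uses many target sets.
Several of our ideas have precedents. Simulating negation one level at a time
goes back to slice functions~\cite{Berkowitz,Rosenbloom}. Separating the
stages of a reduction by offsets along a path is due to Roditty and
Zwick~\cite{RZ}. The folding in Lemma~\ref{lem:tw} is in the spirit of Ben-Tal
and Nemirovski~\cite{BN}. The consequences are drawn as
in~\cite{W05,AHVW,CGIMPS}. All our running-time lower bounds are conditional.
They do not show that the factor $W$ is needed, and for general graphs with
large weights a gap remains.

\section{Preliminaries}

An MPG is a triple $\Gamma=(G,V_\Max,V_\Min)$. Here $G=(V,E,w)$ is a finite
directed graph with weights $w:E\to\mathbb Z$ in which every vertex has an
outgoing edge, and $V_\Max,V_\Min$ partition $V$. We put $n=|V|$ and
$W=\max(1,\max_e|w(e)|)$.

We follow the notation of~\cite{BC}. The number $\lb^\Gamma(v)$ is the least
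$a\in\mathbb N_0$ for which Max can ensure that every prefix of the play from
$v$ has weight at least $-a$. The number $\lwub_b^\Gamma(v)$ is defined in the
same way, with the further requirement that every segment of the play has
weight at least $-b$. If no $a$ suffices, the number is $\infty$. Otherwise we
say that Max \emph{wins} from $v$.

Let $\opt$ mean minimum at vertices of Max and maximum at vertices of Min. Let
$[a]_b$ be $a$ if $a\le b$, and $\infty$ otherwise. Comparisons and operations
on vectors are taken coordinate by coordinate. For $x\in[0,\infty]^V$ define
\[
F(x)(v)=\opt_{(v,u)\in E}\max\bigl(0,\;x(u)-w(v,u)\bigr),
\qquad F_b(x)=[F(x)]_b .
\]
Both operators are monotone. The following is the basis of value iteration.

\begin{fact}[\cite{BFLMS,BCDGR,BC}]\label{fact:lfp}
The vector $\lb^\Gamma$ is the least $x$ with $F(x)\le x$, and
$\lwub^\Gamma_b$ is the least $x$ with $F_b(x)\le x$. In both cases equality
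holds. Finite entries of $\lb^\Gamma$ are at most $(n-1)W$, and
$\lwub_b^\Gamma=\lb^\Gamma$ for $b\ge(n-1)W$.
\end{fact}

A \emph{charger} is an edge of positive weight. We write $k$ for the number of
chargers and $H$ for the set of their heads. A non-empty set $S\subseteq V$ is
a \emph{hub set} if every cycle of $G-S$ has negative weight and contains no
charger. Every non-empty feedback vertex set is a hub set. If no cycle
consists of edges of weight zero, then every non-empty superset of $H$ is a
hub set. For $D\subseteq V$, the game $\Gamma^D$ is obtained by replacing the
outgoing edges of each vertex of $D$ by a loop of weight $-1$. A hub set of
$\Gamma$ is also a hub set of $\Gamma^D$.

A \emph{bounded B\"uchi instance} is a pair $(\Gamma,b)$ with $b\ge1$ in which
some vertices are marked, edges leaving marked vertices have weight $b$, and
all other edges have weight $-1$. Max wins exactly when he can avoid $b+1$
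consecutive unmarked vertices.

A \emph{circuit} consists of AND and OR gates of any positive fan-in, applied
to literals. Its size is its number of wires. By De Morgan's laws, allowing
negations elsewhere changes the size by a constant factor only. A circuit is a
\emph{formula} if its gates form a tree. It is \emph{layered of depth $h$} if
all paths from the output gate to literals have $h$ wires.

\emph{Circuit-SETH} states that for no $\varepsilon>0$ can satisfiability of
circuits with $N$ inputs and size $s$ be decided in time
$2^{(1-\varepsilon)N}s^{O(1)}$. SETH~\cite{IP} implies this already for CNF
formulas. The \emph{nondeterministic SETH} (NSETH)~\cite{CGIMPS} implies that
no nondeterministic algorithm recognizes the unsatisfiable CNF formulas within
such a time bound.

The next result is used only for Theorem~\ref{thm:alg}. It is due to
OpenAI~\cite{OAI}, with an exposition for general contractions by
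Fearnley~\cite{Fearnley}. We quote the bounds from Comin~\cite{Comin}, who
also gives a self-contained analysis of the search. One can take $\kappa=60$.

\begin{fact}\label{fact:fix}
There are a constant $\kappa$ and a deterministic algorithm with the following
property. Let $0<\beta,\eta<1$, and let $f:[0,1]^d\to[0,1]^d$ satisfy
$\|f(y)-f(y')\|_\infty\le\beta\|y-y'\|_\infty$. Put
$\Lambda=\log_2\frac{2d}{(1-\beta)\eta}$. The algorithm finds a point within
distance $\eta$ of the fixed point of $f$, using $O(d^\kappa\Lambda)$
evaluations of $f$ at rational points and $(d\Lambda)^{O(1)}$ other bit
operations.
\end{fact}

\section{The Reduction}\label{sec:red}

We begin with an informal description. Let $C$ be a circuit with $\ell\ge1$
inputs, let $T=2^\ell$, and number the assignments $0,\dots,T-1$. We want one
copy of $C$ to be evaluated on all assignments in turn. The obstacle is that
$F_b$ is monotone, while the truth value of a gate goes up and down as the
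assignment changes. We therefore let the meaning of an energy value depend on
the assignment. Under assignment $t$, a true gate requires energy $t$ and a
false gate requires $t+1$. Whatever the gate computes, this requirement is a
non-decreasing function of $t$.

The battery keeps track of $t$. The game contains a path of \emph{probes}
$q_0,\dots,q_{T-1}$ leading to the output gate. From $q_j$, a full battery is
enough exactly when the output requires at most $j$. The current assignment is
the index of the first probe from which Max can still win. If the output is
false under this assignment, then that probe is lost too, and the next
assignment takes over.

\subsection{Probes}

Let $\delta\ge1$, $\theta\ge0$ and $b\ge\theta+\delta T$ be integers. A
\emph{probe game} is an MPG with distinct vertices $q_0,\dots,q_{T-1}$ and a
further vertex $r$, its \emph{root}. The only edges leaving the probes are
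\[
(q_j,q_{j+1})\text{ of weight }-\delta\quad(j<T-1),\qquad
(q_{T-1},r)\text{ of weight }-\bigl(b-\theta-\delta(T-1)\bigr).
\]
By the Knaster--Tarski theorem, each choice of values at the probes has a
least extension $y$ that satisfies $y(v)=F_b(y)(v)$ at all other vertices. For
$0\le t<T$, we call this extension a \emph{$t$-vector} if $y(q_j)=\infty$ for
$j<t$ and $y(q_j)\le b$ for $j\ge t$.

\begin{lemma}\label{lem:probe}
Let $\Gamma$ be a probe game and let $A\subseteq\{0,\dots,T-1\}$. Suppose that
for every $t$ and every $t$-vector $y$,
\begin{equation}\label{eq:test}
y(r)\le\theta+\delta t\iff t\in A .
\end{equation}
Then $\lwub_b^\Gamma(q_{T-1})<\infty$ if and only if $A\ne\emptyset$.
\end{lemma}

\begin{proof}
Let $x=\lwub_b^\Gamma$. The path from $q_j$ to $r$ has only negative edges, so
$x(q_j)=[x(r)+b-\theta-\delta j]_b$. Hence $x(q_j)$ is finite exactly when
$x(r)\le\theta+\delta j$.

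Suppose that $x(q_{T-1})$ is finite. Then the finite probes are
$q_t,\dots,q_{T-1}$ for some $t$. Let $y$ be the $t$-vector that agrees with
$x$ on the probes. Since $y$ is the least extension,
$y(r)\le x(r)\le\theta+\delta t$. Thus $t\in A$.

Conversely, let $t\in A$. Let $y$ be the $t$-vector with
$y(q_j)=b-\delta(j-t)$ for $j\ge t$. The inequality $F_b(y)\le y$ holds by
construction at every vertex other than $q_{T-1}$. It also holds there,
because~\eqref{eq:test} gives
\[
y(r)+b-\theta-\delta(T-1)\le b-\delta(T-1-t)=y(q_{T-1}).
\]
By Fact~\ref{fact:lfp} we have $x\le y$, and so $x(q_{T-1})$ is finite.
\end{proof}

\subsection{Three Constructions}

The following conventions apply to all constructions. There is a sink $z$
whose only outgoing edge is a positive loop, so $y(z)=0$ in every $t$-vector.
Each OR gate becomes a vertex of Max and each AND gate a vertex of Min, with
edges to the vertices representing its inputs. The root is the output gate.
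Vertices with one outgoing edge may belong to either player. For a literal
$\lambda$, let $e_\lambda(j)$ be $0$ if assignment $j$ makes $\lambda$ true,
and $1$ otherwise. We say that a probe game \emph{tests} $C$
if~\eqref{eq:test} holds for the set $A$ of satisfying assignments, under some
numbering of the assignments.

\begin{lemma}\label{lem:unit}
A circuit of size $s$ is tested by a probe game with weights in $\{-1,0,1\}$,
$b=T$, $O(s+\ell T)$ edges and $O(\ell T)$ chargers.
\end{lemma}

\begin{proof}
Take $\theta=0$ and $\delta=1$, so all probe edges have weight $-1$. The loop
at $z$ has weight $1$, and edges leaving gates have weight $0$. We add the
following vertices.
\begin{itemize}
\item A path $c_T,\dots,c_1,c_0=z$ with edges of weight $-1$.
\item For $0\le j<T$ and $e\in\{0,1\}$, a vertex $a_{j,e}$ of Min. It has an
edge of weight $1$ to $q_j$ and an edge of weight $0$ to $c_{T-1+e}$.
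\item For each literal $\lambda$, vertices $\lambda_0,\dots,\lambda_{T-1}$ of
Max. The vertex $\lambda_j$ has an edge of weight $0$ to $a_{j,e_\lambda(j)}$
and, if $j>0$, an edge of weight $1$ to $\lambda_{j-1}$. The literal is
represented by $\lambda_{T-1}$.
\end{itemize}
Let $y$ be a $t$-vector. Clearly $y(c_i)=i$. For $j<t$ we have
$y(a_{j,e})=\infty$, and hence $y(\lambda_j)=\infty$. For $j\ge t$ we have
$y(q_j)-1\le T-1$, and hence $y(a_{j,e})=T-1+e$. We claim that
\[
y(\lambda_j)=T-1+e_\lambda(t)-(j-t)\qquad(j\ge t).
\]
This holds for $j=t$. For $j>t$ the right-hand side lies in $[0,T-1]$. By
induction it is attained by the edge to $\lambda_{j-1}$, while the other edge
requires at least $T-1$. This proves the claim, and so
$y(\lambda_{T-1})=t+e_\lambda(t)$.

OR gates take minima, AND gates take maxima, and $t+1\le b$. Therefore each
gate has value $t$ if it is true under assignment $t$, and $t+1$ otherwise. At
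the root this is~\eqref{eq:test}.
\end{proof}

\begin{example}
Let $C=X\wedge\neg X$, so that $T=b=2$, and let assignment $0$ make $X$ false.
In a $0$-vector, $X$ requires energy $1$ and $\neg X$ requires $0$. The root
requires $1$, so $q_0$ would require $3$ and is lost. In a $1$-vector, $X$
requires $1$ and $\neg X$ requires $2$. The root requires $2$, and $q_1$ is
lost as well. Min thus wins from $q_1$. She cannot do so positionally, because
fixing her choice at the root leaves the game of a satisfiable circuit.
\end{example}

\begin{lemma}\label{lem:buchi}
A layered circuit of depth $h$ with $g$ gates and size $s$ is tested by a
bounded B\"uchi instance with $b=T+h+2$, $O(g+T)$ vertices, $O(s+\ell T)$
edges and $T+1$ chargers.
\end{lemma}

\begin{proof}
Take $\theta=h+2$ and $\delta=1$, so again all probe edges have weight $-1$.
The marked vertices are $z$ and new vertices $p_0,\dots,p_{T-1}$, where $p_j$
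has a single edge, to $q_j$. Add the path $c_T,\dots,c_0=z$ as before. A
vertex $a_{j,e}$ of Min has edges to $p_j$ and to $c_{j+e}$. Each literal
$\lambda$ is a single vertex of Max, with edges to $a_{j,e_\lambda(j)}$ for
all $j$. The marking determines all weights.

In a $t$-vector, $y(p_j)$ is $0$ for $j\ge t$ and $\infty$ for $j<t$. Since
$j+e_\lambda(j)$ is non-decreasing in $j$,
\[
y(\lambda)=2+\min_{j\ge t}\bigl(j+e_\lambda(j)\bigr)=2+t+e_\lambda(t).
\]
By induction, a gate at height $i$ has value $2+i+t$ if it is true and $3+i+t$
if it is false. None of these values exceeds $b$. Taking $i=h$
gives~\eqref{eq:test}.
\end{proof}

In these two games the literals are shared by many gates. To get constant
treewidth we share just one number, from which each occurrence of a literal
extracts its own bit.

\begin{lemma}\label{lem:tw}
A formula of size $s$ is tested by a probe game of treewidth at most $5$ with
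$b=W=5T$, $O(\ell s+T)$ edges and $T+1$ chargers.
\end{lemma}

\begin{proof}
Take $\theta=2T$ and $\delta=2$. The loop at $z$ has weight $b$, and edges
between gates have weight $0$. For each $j$, add a vertex $p_j$ with an edge
of weight $b$ to $q_j$. Add also a vertex $a_j$ of Min, with an edge of weight
$0$ to $p_j$ and an edge of weight $-(4j+1)$ to $z$. A vertex $\alpha$ of Max
has edges of weight $0$ to all $a_j$. In a $t$-vector, $y(\alpha)=4t+1$.

We first choose the numbering of assignments. Put
\[
\Delta_0=2t-T+1,\qquad \Delta_i=|\Delta_{i-1}|-T/2^i\quad(0<i<\ell).
\]
By induction, $\Delta_i$ is odd and $|\Delta_i|<T/2^i$. In particular
$|\Delta_{\ell-1}|=1$. Since $|\Delta_{i-1}|=\Delta_i+T/2^i$, the signs of
$\Delta_0,\dots,\Delta_{\ell-1}$ determine $t$. We may therefore let
assignment $t$ make the variable $X_i$ true exactly when $\Delta_i<0$.

Each occurrence of a literal gets its own \emph{ladder}, with vertices
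$u_i,u_i'$ for $0\le i<\ell$. The vertex $u_0$ has an edge of weight $0$ to
$\alpha$, and $u_0'$ has an edge of weight $-(2T-1)$ to $z$. For $i>0$, both
$u_i$ and $u_i'$ have edges to $u_{i-1}$ and to $u_{i-1}'$. The vertex $u_i$
belongs to Min, and its edges have weight $0$. The vertex $u_i'$ belongs to
Max, and its edges have weight $-T/2^{i-1}$. With $m_i=2t+2T-T/2^i$, we claim
that
\[
y(u_i)=m_i+\Delta_i,\qquad y(u_i')=m_i-\Delta_i .
\]
This is immediate for $i=0$. For $i>0$ we get
$y(u_i)=m_{i-1}+|\Delta_{i-1}|$ and
$y(u_i')=m_{i-1}-|\Delta_{i-1}|+T/2^{i-1}$. The claim follows from
$m_i=m_{i-1}+T/2^i$.

A gate reads $X_i$ through an edge of weight $-T/2^i$ to $u_i$. It reads
$\neg X_i$ through an edge of the same weight to $u_i'$. These edges require
$2t+2T+\Delta_i$ and $2t+2T-\Delta_i$, respectively. All values so far are
below $5T$, so none is truncated. The requirement is below
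$\theta+\delta t=2T+2t$ for a true literal and above it for a false one.
Minima and maxima carry this property to the root, which
gives~\eqref{eq:test}.

After $\alpha$ and $z$ are deleted, the graph is a tree with ladders attached
by single edges. A ladder has a path decomposition with bags
$\{u_{i-1},u_{i-1}',u_i,u_i'\}$. Adding $\alpha$ and $z$ to all bags gives
width at most $5$.
\end{proof}

In all three games, every cycle other than the loop at $z$ meets a probe, and
therefore passes through $q=q_{T-1}$. Together with Lemma~\ref{lem:probe},
this proves our main theorem.

\begin{theorem}\label{thm:main}
Let $C$ be a circuit of size $s$ with $\ell\ge1$ inputs. One can construct an
instance $(\Gamma,b)$ with vertices $q,z$ such that $G-\{q,z\}$ is acyclic and
\[
\lwub_b^\Gamma(q)<\infty\iff C\text{ is satisfiable}.
\]
The construction takes time linear in the size of the instance, up to
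logarithmic factors. The instance can be chosen to be of any one of the
following kinds.
\begin{enumerate}
\item[(a)] All weights lie in $\{-1,0,1\}$, $b=2^\ell$, $k=O(\ell2^\ell)$ and
$|E|=O(s+\ell2^\ell)$.
\item[(b)] If $C$ is layered of depth $h$: a bounded B\"uchi instance with
$b=2^\ell+h+2$, $k=2^\ell+1$ and $|E|=O(s+\ell2^\ell)$.
\item[(c)] If $C$ is a formula: the treewidth is at most $5$,
$b=W=5\cdot2^\ell$, $k=2^\ell+1$ and $|E|=O(\ell s+2^\ell)$.
\end{enumerate}
\end{theorem}

\section{The Algorithm}\label{sec:alg}

The algorithm is shown in Figure~\ref{fig:alg}. The procedure
\textsc{FiniteBattery} ignores the capacity, solves the lower-bound problem,
and discards those heads of chargers that need more than $b$. It repeats this
until nothing changes. Discarding vertices in rounds is a familiar step, also
used by KASI. The point here is that only heads of chargers have to be
discarded. The procedure \textsc{LowerBound} searches for the values on the
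hub set. It evaluates a trial vector $y$ by a variant of Dijkstra's algorithm,
which yields the vectors $x_y$ and $\Phi(y)$ defined in Lemma~\ref{lem:eval}.

\begin{figure}[t]
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{proc} \textsc{LowerBound}$(\Gamma,S)$\\
\> $M:=2nW$;\quad $\beta:=1-1/(8|S|M)$\\
\> $y:=$ a point within distance $1/8$ of the fixed point of $\beta\Phi$\\
\> round each entry of $y$ to the nearest integer\\
\> \textbf{return} $[x_y]_{(n-1)W}$\\[1ex]
\textbf{proc} \textsc{FiniteBattery}$(\Gamma,b,S)$\\
\> $D:=\emptyset$\\
\> \textbf{repeat}\\
\>\> $D':=D$;\quad $x:=\textsc{LowerBound}(\Gamma^D,S)$;\quad
     $D:=\{u\in H\mid x(u)>b\}$\\
\> \textbf{until} $D=D'$\\
\> \textbf{return} $[x]_b$
\end{tabbing}
\caption{Solving both problems with a hub set $S$}\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:phase}
Let $\Gamma$ be any MPG. If each call made by \textsc{FiniteBattery} returns
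$\lb^{\Gamma^D}$, then there are at most $k+1$ calls, and the result is
$\lwub_b^\Gamma$.
\end{lemma}

\begin{proof}
The vector $\lb^{\Gamma^D}$ is infinite on $D$. So $D$ can only grow, and
$|H|\le k$ bounds the number of calls.

Let $x^*=\lwub_b^\Gamma$. Suppose that $x^*$ is infinite on $D$, as is true
initially. Since $F(x^*)\le F_b(x^*)=x^*$, Fact~\ref{fact:lfp} applied to
$\Gamma^D$ gives $x\le x^*$. Entries of $x^*$ above $b$ are infinite. Hence
$x^*$ is infinite on the next set $D$, and $[x]_b\le x^*$ in every iteration.

At termination $x$ is infinite on $D=\{u\in H\mid x(u)>b\}$. Let $x(v)\le b$.
Then $v\notin D$, so $x(v)=F(x)(v)$. Consider an edge $(v,u)$ with
$x(u)-w(v,u)\le x(v)$. If it is not a charger, then $x(u)\le x(v)\le b$. If it
is a charger, then $u\in H$ and $x(u)$ is finite, so again $x(u)\le b$. Thus
truncation does not change the head of any such edge. It follows that
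$F_b([x]_b)\le[x]_b$, and so $x^*\le[x]_b$.
\end{proof}

For \textsc{LowerBound} we first remove the infinite values. Put $M=2nW$ and
$\bar F(x)=\min(M,F(x))$ for $x\in[0,M]^V$. Let $\bar x$ be the least vector
with $\bar F(\bar x)\le\bar x$. It is reached by iterating $\bar F$ from zero,
so it is an integer fixed point.

\begin{lemma}\label{lem:sat}
$\lb^\Gamma=[\bar x]_{(n-1)W}$.
\end{lemma}

\begin{proof}
We have $\bar F(\min(M,\lb^\Gamma))\le\min(M,\lb^\Gamma)$, so
$\bar x\le\lb^\Gamma$. By Fact~\ref{fact:lfp},
$[\bar x]_{(n-1)W}\le\lb^\Gamma$.

One of the $n+1$ intervals $(iW,(i+1)W]$ with $n-1\le i\le2n-1$ contains no
entry of $\bar x$. Fix this $i$, and let $\bar x(v)\le iW$. Since $iW<M$, we
have $\bar x(v)=F(\bar x)(v)$. An edge with $\bar x(u)-w(v,u)\le\bar x(v)$ has
$\bar x(u)\le(i+1)W$, and therefore $\bar x(u)\le iW$. So
$F([\bar x]_{iW})\le[\bar x]_{iW}$, and
$\lb^\Gamma\le[\bar x]_{iW}\le[\bar x]_{(n-1)W}$.
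\end{proof}

\begin{lemma}\label{lem:eval}
Let $S$ be a hub set. Each $y\in[0,M]^S$ has a unique extension
$x_y\in[0,M]^V$ with $x_y=\bar F(x_y)$ outside $S$. It can be computed with
$O(|E|+n\log n)$ operations. Let $\Phi(y)$ be the restriction of $\bar F(x_y)$
to $S$. Then $\Phi$ is monotone and does not increase distances in the maximum
norm. It commutes with $y\mapsto\lfloor y+c\rfloor$ for each $c\in[0,1)$, and
its least fixed point is the restriction of $\bar x$ to $S$.
\end{lemma}

\begin{proof}
Process the strongly connected components of $G-S$ in reverse topological
order. Edges inside a component lie on cycles, so their costs $-w(v,u)$ are
non-negative. An edge leaving the component has a known non-negative
requirement, which we treat as the cost of an edge to a target. The equations
$x(v)=F(x)(v)$ on the component are then those of a two-player shortest path
problem with non-negative costs. The generalization of Dijkstra's algorithm
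in~\cite{Knuth,KBB} finds a solution in $[0,\infty]$. Since the costs are
non-negative, taking its minimum with $M$ solves the equations for $\bar F$.
With Fibonacci heaps, the total cost is $O(|E|+n\log n)$.

Let $x,x'$ be any such extensions of $y,y'$, and let $\mu$ be the largest
entry of $x-x'$. We claim that if $\mu>0$, then $\mu$ is attained on $S$.
Suppose not, and let $v$ attain $\mu$. Then $x(v)>0$ and $x'(v)<M$, so
\[
x(v)\le\opt_{(v,u)\in E}\bigl(x(u)-w(v,u)\bigr),\qquad
x'(v)\ge\opt_{(v,u)\in E}\bigl(x'(u)-w(v,u)\bigr).
\]
Choose an edge $(v,u)$ that is optimal for $x'$ if $v\in V_\Max$, and optimal
for $x$ if $v\in V_\Min$. It satisfies $x(v)\le x(u)-w(v,u)$ and
$x'(v)\ge x'(u)-w(v,u)$. By maximality of $\mu$, both are equalities and $u$
attains $\mu$ too. Repeating this step closes a cycle of weight zero in $G-S$,
which is impossible. The claim shows that $x_y$ is unique and that
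$y\mapsto x_y$ is monotone and does not increase distances. The same then
holds for $\Phi$.

The map $a\mapsto\lfloor a+c\rfloor$ fixes $0$ and $M$. It commutes with
minimum, maximum and addition of integers. So it commutes with $\bar F$ and,
by uniqueness, with $\Phi$. Finally, the fixed points of $\Phi$ are exactly
the restrictions of the fixed points of $\bar F$.
\end{proof}

\begin{lemma}\label{lem:round}
\textsc{LowerBound}$(\Gamma,S)$ returns $\lb^\Gamma$.
\end{lemma}

\begin{proof}
Let $\bar y$ be the least fixed point of $\Phi$, and let $y^*$ be the fixed
point of the contraction $\beta\Phi$. Iterating $\beta\Phi$ from $\bar y$
gives a non-increasing sequence, so $y^*\le\bar y$. Moreover,
\[
0\le\Phi(y^*)-y^*=(1-\beta)\Phi(y^*)\le\frac1{8|S|}.
\]
Hence the numbers $c\in[0,1)$ with
$\lfloor y^*+c\rfloor\ne\lfloor\Phi(y^*)+c\rfloor$ form a set of measure at
most $1/8$. Choose $c\le1/4$ outside this set. By Lemma~\ref{lem:eval},
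$\lfloor y^*+c\rfloor$ is a fixed point of $\Phi$, and so
$\bar y\le y^*+1/4$. The computed point is therefore within $3/8$ of the
integer vector $\bar y$, and rounding yields $\bar y$. Now
$x_{\bar y}=\bar x$, and Lemma~\ref{lem:sat} applies.
\end{proof}

\begin{theorem}\label{thm:alg}
Let an MPG $\Gamma$ and a hub set $S$ be given, and let $L=\log_2(2nW)$. The
lower-bound problem can be solved with
\[
O\bigl(|S|^\kappa\cdot L\cdot(|E|+n\log n)\bigr)+(|S|L)^{O(1)}
\]
arithmetic operations on numbers of $(|S|L)^{O(1)}$ bits. For every $b$, the
lower-weak-upper-bound problem can be solved within $k+1$ times this bound.
\end{theorem}

\begin{proof}
Apply Fact~\ref{fact:fix} to $f(y)=\beta\Phi(My)/M$ with $\eta=1/(8M)$, so
that $\Lambda=O(L)$. Then use Lemmas~\ref{lem:eval}, \ref{lem:round}
and~\ref{lem:phase}.
\end{proof}

For example, consider a robot that consumes energy in every move, idling
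included, except on $|E|^{o(1)}$ charging edges. If the weights have
$|E|^{o(1)}$ bits, both problems are solved in time $|E|^{1+o(1)}$.

Lemma~\ref{lem:phase} has a partial converse for arbitrary weights and graphs.
Let $\Gamma'$ be an MPG with edge set $E'$ and a vertex $v_0$. Let a circuit
of size $s$ with $\ell\ge1$ inputs have a designated gate $g_v$ for each
vertex $v$ of $\Gamma'$. Let $D_t$ be the set of vertices whose gate is false
under assignment $t$.

\begin{theorem}\label{thm:batch}
One can construct an instance $(\Gamma,b)$ with $O(|E'|+s+\ell2^\ell)$ edges
and a vertex $q$ such that Max wins from $q$ if and only if
$\lb^{(\Gamma')^{D_t}}(v_0)<\infty$ for at least one of the $2^\ell$
assignments $t$. The instance has $2^\ell+1$ chargers in addition to those of
$\Gamma'$.
\end{theorem}

\begin{proof}
Let $n$, $W$ and $M=2nW$ refer to $\Gamma'$. We build a probe game with
$\delta=M$, $\theta=(n-1)W$ and $b=M(T+1)$, and with a sink $z$ and gates as
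in Section~\ref{sec:red}. Unspecified weights are $0$. A vertex $p_j$ has an
edge of weight $b$ to $q_j$. A vertex $a_{j,e}$ of Min has an edge to $p_j$
and an edge of weight $-M(j+e)$ to $z$. A literal $\lambda$ is a vertex of Max
with edges to all $a_{j,e_\lambda(j)}$. One more vertex $\tau$ of Max has
edges to all $a_{j,1}$. As in Lemma~\ref{lem:buchi}, a $t$-vector gives the
value $Mt$ to true gates, and the value $M(t+1)$ to false gates and to $\tau$.

Each vertex $v$ of $\Gamma'$ becomes three vertices. The vertex $v^1$ belongs
to Max and has edges to $\tau$ and $v^2$. The vertex $v^2$ belongs to Min and
has edges to $g_v$ and $v^3$. The vertex $v^3$ belongs to the owner of $v$,
and has an edge of weight $w(v,u)$ to $u^1$ for each edge $(v,u)$ of
$\Gamma'$. The root is $v_0^1$.

In a $t$-vector these vertices have values at most $MT+W\le b$, so none is
truncated. Put $x(v)=y(v^1)-Mt$. The equations become $x(v)=M$ on $D_t$ and
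$x(v)=\bar F(x)(v)$ elsewhere. Their least solution is the vector $\bar x$ of
$(\Gamma')^{D_t}$. By Lemma~\ref{lem:sat}, $y(r)\le\theta+\delta t$ holds
exactly when Max wins that game from $v_0$. Lemma~\ref{lem:probe} completes
the proof.
\end{proof}

The chargers of $\Gamma'$ count towards $k$, so the figure $k-1$ given in the
introduction has to be narrowed. The number of games in the disjunction is
$k-1$ minus the number of chargers of $\Gamma'$. This is at least $(k-1)/2$
whenever $2^\ell\ge|E'|$.

We finish this section with certificates. A nondeterministic algorithm
\emph{computes} a vector if some run accepts and every accepting run outputs
that vector. The first part of the next theorem is essentially folklore.

\begin{theorem}\label{thm:cert}
For every MPG, $\lb^\Gamma$ can be computed nondeterministically with $O(|E|)$
operations on numbers of $O(\log(2nW))$ bits, and $\lwub_b^\Gamma$ with
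$O((k+1)\cdot|E|)$ such operations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:phase}, it suffices to treat $\lb=\lb^\Gamma$. Guess a
vector $x$, integer ranks and integer potentials $\varphi$. Let $I$ be the set
where $x$ is infinite. Call an edge $(v,u)$ \emph{tight} if
$x(v)=x(u)-w(v,u)<\infty$. Check the following conditions.
\begin{enumerate}
\item[i.] $F(x)=x$.
\item[ii.] At each $v\in I$, every edge $(v,u)$ if $v\in V_\Max$, and some
edge if $v\in V_\Min$, satisfies $u\in I$ and
$n\cdot w(v,u)+1\le\varphi(u)-\varphi(v)$.
\item[iii.] At each $v$ with $0<x(v)<\infty$, every tight edge if
$v\in V_\Max$, and some tight edge if $v\in V_\Min$, leads to a vertex of
lower rank.
\end{enumerate}

Suppose that the checks succeed. By (i.), $\lb\le x$. By (ii.), Min can drive
the weight of any play from $I$ to $-\infty$, so $\lb$ is infinite exactly on
$I$. Suppose that the maximum $\mu$ of $x-\lb$ outside $I$ is positive, and
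let $v$ attain it with the least rank. Then $x(v)>0$. If $v\in V_\Min$, take
the edge given by (iii.). If $v\in V_\Max$, take an edge optimal for $\lb$. In
both cases $x(v)\le x(u)-w(v,u)$ and $\lb(v)\ge\lb(u)-w(v,u)$. So $u$ attains
$\mu$, the edge is tight, and $u$ has lower rank. This contradiction gives
$x=\lb$.

Conversely, let $x=\lb$. By positional determinacy~\cite{EM}, Min has a
positional strategy that keeps plays from $I$ inside $I$ and makes all cycles
there negative. Under the weights $nw+1$, this subgraph has no positive cycle.
The largest weight $\varphi(u)$ of a path ending in $u$ then satisfies (ii.).

Give rank $0$ to the vertices with $x=0$. Then repeatedly give a new, higher
rank to a vertex that can satisfy (iii.) using vertices already ranked. Let
$U$ be the set of vertices outside $I$ that remain. Each vertex of Max in $U$
has a tight edge into $U$, and all tight edges of Min's vertices in $U$ lead
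into $U$. So decreasing $x$ by one on $U$ preserves $F(x)\le x$. By
minimality of $\lb$, the set $U$ is empty.
\end{proof}

\section{Evaluation of the Bounds}

We now compare the upper bounds with what Theorem~\ref{thm:main} allows. To
\emph{decide} an instance means to determine whether Max wins from a given
vertex.

\subsection{Deterministic Time}

\begin{corollary}\label{cor:main}
Fix $0<\gamma\le1$ and $\varepsilon>0$. Consider instances with
$b,k\le|E|^\gamma$ that become acyclic when two given vertices are deleted.
Under Circuit-SETH, they cannot be decided in time
$O(|E|^{1+\gamma-\varepsilon})$, even if all weights lie in $\{-1,0,1\}$. The
same holds for bounded B\"uchi instances. Under SETH, the same holds for
instances of treewidth at most $5$ with $W\le b$.
\end{corollary}

\begin{proof}
Let $C$ have $N$ inputs and size $s\ge N$, and put
$\ell=\lceil\gamma N/(1+\gamma)\rceil$. Let $C'$ be the disjunction of the
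$2^{N-\ell}$ circuits obtained by fixing the last $N-\ell$ inputs. Constants
are written as $X\vee\neg X$ or $X\wedge\neg X$. Then $C'$ has $\ell$ inputs,
size $O(2^{N-\ell}s)$ and depth $O(s)$, and it is satisfiable exactly when $C$
is. It is a formula if $C$ is. Inserting gates of fan-in one makes it layered
and multiplies its size by $O(s)$.

Theorem~\ref{thm:main} gives an instance with
\[
b,k\le2^{\gamma N/(1+\gamma)}s^{O(1)},\qquad
|E|\le2^{N/(1+\gamma)}s^{O(1)}.
\]
Add vertices with a single edge of weight $-1$ to $z$ until
$b,k\le|E|^\gamma$. This preserves the kind of the instance and the form of
the bound on $|E|$. The assumed algorithm then runs in time
$2^{(1-\varepsilon/(1+\gamma))N}s^{O(1)}$, and the construction takes time
$2^{N/(1+\gamma)}s^{O(1)}$.
\end{proof}

Thus, under Circuit-SETH, the bound $O(|E|\cdot b)$ of VI has the optimal
exponent for every capacity $b=|E|^\gamma$ with $\gamma\le1$. So does the
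bound of Theorem~\ref{thm:alg} for every $k=|E|^\gamma$ when $|S|$ and $L$ are
$|E|^{o(1)}$. Since $|V|\le|E|$, the case $\gamma=1$ also excludes time
$(|V|\cdot|E|)^{1-\varepsilon}f(W)$ for every function $f$. On the very same
graphs, Theorem~\ref{thm:alg} solves the lower-bound problem in near-linear
time.

For graphs of this shape, an assumption about circuits cannot be avoided. The
second problem below is satisfiability with limited nondeterminism, in the
sense of Buss and Goldsmith~\cite{BG}.

\begin{corollary}
The following statements are equivalent.
\begin{enumerate}
\item For some $\varepsilon>0$, one can decide in time
$O(|E|^{2-\varepsilon})$ whether Max wins from $q$, given an instance with
weights in $\{-1,0,1\}$ in which $G-\{q,z\}$ is acyclic and the only edge
leaving $z$ is a positive loop.
\item For some $\varepsilon>0$, satisfiability of circuits of size $s$ with at
most $\log_2s$ inputs can be decided in time $O(s^{2-\varepsilon})$.
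\end{enumerate}
\end{corollary}

\begin{proof}
The first statement implies the second by Theorem~\ref{thm:main}(a). For the
converse, we may assume $b\le n$ by Fact~\ref{fact:lfp}. Given $t\le b$, put
$y(q)=t$ and $y(z)=0$, and extend $y$ by the equations of $F_b$ in reverse
topological order. By Fact~\ref{fact:lfp}, Max wins from $q$ exactly when
$F_b(y)(q)\le t$ for some $t\le b$. This condition on the bits of $t$ is
computed by a circuit of size $|E|\log^{O(1)}|E|$.
\end{proof}

Williams~\cite{W13} proved that $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$
if, for some superpolynomial function $f$, satisfiability of circuits with $N$
inputs and any polynomial size $s$ can be decided in time $2^Ns^{O(1)}/f(N)$.
For $\gamma=1$, the instance in the proof of Corollary~\ref{cor:main} has
between $2^{N/2}$ and $2^{N/2}s^{O(1)}$ edges. This gives the following.

\begin{corollary}
If instances with weights in $\{-1,0,1\}$, or bounded B\"uchi instances, can
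be decided in time $|E|^2/(\log|E|)^{\omega(1)}$, then
$\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.
\end{corollary}

\subsection{Certificates and Reductions}

In the lower-bound problem, a positional strategy of Min and a potential form
a short proof that Max loses. The example of Brim and Chaloupka shows that
this kind of proof fails for a finite battery. Under NSETH, so does every
other kind.

\begin{corollary}
Assume NSETH and let $\varepsilon>0$. On instances with weights in
$\{-1,0,1\}$, no nondeterministic algorithm recognizes that Max loses in time
$O(|E|^{2-\varepsilon})$. No deterministic algorithm decides them in this time
either, even if it may solve the lower-bound problem for any game
$(V',E',W')$ at cost $|E'|\log(2|V'|W')$.
\end{corollary}

\begin{proof}
The reduction in Corollary~\ref{cor:main} is deterministic, and Max loses
exactly when the formula is unsatisfiable. This gives the first claim. For the
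second, replace each call by the nondeterministic computation of
Theorem~\ref{thm:cert}. The result would contradict the first claim.
\end{proof}

So under NSETH, even a linear-time algorithm for the lower-bound problem would
leave the finite-battery problem nearly quadratic.

\subsection{Bounded B\"uchi Games}

Chatterjee et al.~\cite{CHKS} study the version in which Max has to meet the
deadlines only from some point on. Our time lower bounds apply to it as well.
In the game of Lemma~\ref{lem:buchi}, redirect the loop at $z$ to $q$. If $C$
is satisfiable, the old solution still satisfies the equations, so Max meets
all deadlines from $q$. If $C$ is unsatisfiable, note that the new solution
satisfies $F_b(x)\le x$ for the old game, so all probes remain losing. Then
$z$ is losing too, and by acyclicity so is every vertex. Min can therefore
force a missed deadline from everywhere, and hence infinitely many of them.

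The algorithm of~\cite{CHKS} for games takes time $O(n^2b)$, which is cubic
for $b=\Theta(n)$. Our reduction also gives evidence that this is hard to
improve on dense graphs.

\begin{corollary}
Detecting a triangle in an undirected graph with $N$ vertices reduces, in time
$O(N^2)$, to a bounded B\"uchi game of either version with $O(N)$ vertices and
$b=O(N)$.
\end{corollary}

\begin{proof}
Delete isolated vertices, and let the $\lceil\log_2N\rceil$ inputs name a
vertex $t$. Let $P_i$ be the conjunction of literals expressing $t=i$. Let
$Q_u$ be the disjunction of $P_i$ over the neighbors $i$ of $u$, and let $R_u$
be the disjunction of $Q_v$ over the neighbors $v$ of $u$. Then
$\bigvee_u(Q_u\wedge R_u)$ is true exactly when $t$ lies in a triangle. With
one gate of fan-in one above each $Q_u$, this circuit is layered of depth $5$
and has $O(N)$ gates. Apply Lemmas~\ref{lem:buchi} and~\ref{lem:probe}.
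\end{proof}

An $O(n^{3-\varepsilon})$ algorithm for these games that avoids fast matrix
multiplication would thus give a truly subcubic algorithm of the same kind for
triangle detection, and so for Boolean matrix multiplication~\cite{VW}.

\section{Conclusion}

We showed that a game with a finite battery can run one circuit on as many
inputs as the battery has levels. Under Circuit-SETH, this makes the exponents
of value iteration and KASI optimal for the lower-weak-upper-bound problem
with unit weights. For games with a small given hub set and weights of
$|E|^{o(1)}$ bits, we gave an algorithm that meets the lower bound
$k\cdot|E|$ up to a subpolynomial factor.

Two questions remain. The first is the true complexity for general graphs with
large weights. The second is whether the lower-bound problem with unit weights
can be solved in truly subquadratic time. By Theorem~\ref{thm:cert}, a
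reduction like ours cannot rule this out unless NSETH fails.

\end{document}
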